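# Space-Time Adaptive Detection at Low Sample Support When Most Training Data Are Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive detection requires an estimate of a $p\times p$ interference covariance from $n$ training snapshots, which are often both scarce and contaminated. For $p$ proportional to $n$, Robinson, Malinas and Hero showed that the shrinkage oracle is attainable when the covariance is spiked and every snapshot is homogeneous. We show that it remains attainable, for every covariance with bounded spectrum, when only an unknown positive fraction of the snapshots is homogeneous and the rest are arbitrary outliers independent of them (Theorem 1). The resulting filter asymptotically matches an oracle that knows both the covariance and the positions of the outliers, and it has constant false-alarm rate (Theorems 2 and 3). The general construction takes exponential time, but a polynomial-time version exists for heterogeneous Gaussian clutter (Theorem 4). Two lower bounds show what estimators using only training data cannot do (Theorem 5).

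## I. Introduction

A space-time adaptive processor learns the interference in a range cell from snapshots of other cells. Two things go wrong with these snapshots. Their number $n$ is only comparable to the dimension $p$. Many of them are also unrepresentative, because they contain other targets or different terrain. A customary response is to censor suspicious snapshots before adapting [7].

The first difficulty is well understood in isolation. Robinson, Malinas and Hero [1] called an estimator *oracle consistent* if it approaches the best matrix sharing the sample eigenvectors. Building on [3], [4], they proved that such an estimator exists under a spiked model and is optimal for detection. They later removed the spike assumption [2]. Limits for individual oracle eigenvalues have since been obtained under spectral regularity conditions [5], [6]. All of these results require every snapshot to have the same covariance.

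Less is known when both difficulties are present. The closest work is that of Morales-Jimenez, Couillet and McKay [8], who allow a constant fraction of deterministic outliers and determine the weights that M-estimators give them; see [9] for regularized versions. Minimax robust estimators [10], [11] have spectral-norm error of optimal order, which is constant when $p$ is proportional to $n$. The list-decoding algorithms of [12], [13] tolerate a majority of outliers, even adaptive ones, but use at least order $p^2$ samples. To our knowledge, no estimator has been shown to attain the loss of the uncontaminated oracle under a constant fraction of outliers.

Let $\alpha>0$ be the fraction of homogeneous snapshots. We obtain the following results.

- Theorem 1 gives an oracle consistent estimator whose loss is asymptotically no larger than that of the oracle for the homogeneous snapshots, for every $\alpha>0$. It uses the cell under test. Training data alone suffice if $\alpha>1/2$, and otherwise give a list of $\lfloor1/\alpha\rfloor$ candidates.
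- Theorems 2 and 3 show that its filter matches that oracle in signal-to-interference ratio, false-alarm rate and detection rate.
- Theorem 4 achieves this in polynomial time when each outlier is Gaussian with its own unknown covariance.
- Theorem 5 shows that the list size is optimal, and that outliers which depend on the homogeneous snapshots force a nonvanishing excess loss.

The underlying observation is that a quadratic form in one homogeneous snapshot is already accurate in high dimension. A vanishing fraction of the data can therefore evaluate all ways of censoring the rest at once. Fitting eigenvalues on held-out data is due to [15], [16]. Selecting from a list with a little trusted data is the semi-verified approach of [14].

Section II states the model. Section III constructs the estimator, and Section IV analyzes its filter. Section V treats computation and lower bounds, and Section VI concludes.

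## II. Background

A prime denotes conjugate transpose, and $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms. Dependence on $n$ is suppressed. "W.h.p." means with probability tending to one.

The return $x\in\mathbb C^p$ from the cell under test satisfies
$$\mathcal H_0:\ x=x_0\qquad\text{or}\qquad \mathcal H_1:\ x=as+x_0,$$
where $x_0$ is the disturbance and $a\ne0$ is fixed. As in [1], the steering vector $s$ is uniform on the unit sphere, and $s$, $x_0$ and the training data $(x_1,\dots,x_n)$ are independent. An estimate $\hat R$ of the interference covariance $R$ gives the adaptive matched filter and its normalized signal-to-interference-plus-noise ratio (NSINR):
$$T=\frac{|s'\hat R^{-1}x|^2}{s'\hat R^{-1}s},\qquad \eta(s,\hat R,R)=\frac{(s'\hat R^{-1}s)^2}{(s'R^{-1}s)(s'\hat R^{-1}R\hat R^{-1}s)}.$$

We assume the following throughout.

- **[Asy]** $p/n\to\gamma\in(0,\infty)$, and $I\preceq R\preceq MI$ for a constant $M$.
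- **[Con]** For constants $\kappa>0$ and $c\in(0,1/2]$, every matrix $A$ satisfies $\mathbb E|x_0'Ax_0-\operatorname{tr}(RA)|\le\kappa p^{1-c}\|A\|$.
- **[Out($\alpha$)]** There is an unknown nonrandom set $C\subset\{1,\dots,n\}$ with $\liminf|C|/n\ge\alpha>0$ such that the $x_k$, $k\in C$, are independent copies of $x_0$. The family of remaining snapshots is independent of $(x_k)_{k\in C}$.

Condition [Con] holds with $c=1/2$ if $R^{-1/2}x_0$ has independent standardized entries with bounded fourth moments. The outliers may be deterministic, unbounded, dependent on one another, and chosen with knowledge of $R$.

A *partition* $\mathcal P=(P_i)$ is a family of nonzero orthogonal projections summing to $I$. Its *oracle* is
$$R^*[\mathcal P]=\sum_i d_i^*P_i,\qquad d_i^*=\frac{\operatorname{tr}(P_iR)}{\operatorname{tr}P_i}\in[1,M].$$
This is the Frobenius projection of $R$ onto the span of the $P_i$. For a set $B$ of indices, let $S_B=n^{-1}\sum_{k\in B}x_kx_k'$, and let $R_B^*$ be the oracle of the eigenprojections of $S_B$. This is the oracle of [1], averaged over any multiple eigenspace, as is usual for the null space [4], [5].

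We use two losses:
$$L(F,R)=p^{-1}\|F-R\|_F^2,\qquad K(F,R)=p^{-1}\operatorname{tr}(R^{-1}-2F^{-1}+F^{-2}R).$$
The second one governs detection. For $F=\sum_i f_iP_i$ and $R^*=R^*[\mathcal P]$, expansion gives
$$
\begin{aligned}
L(F,R)-L(R^*,R)&=L(F,R^*)=p^{-1}\sum_i(f_i-d_i^*)^2\operatorname{tr}P_i,\\
K(F,R)-K(R^*,R)&=p^{-1}\sum_i\frac{(f_i-d_i^*)^2}{f_i^2d_i^*}\operatorname{tr}P_i .
\end{aligned}\tag{1}
$$
Thus $R_C^*$ is, for both losses, the best shrinkage estimator available to someone who knows $R$ and removes exactly the outliers.

## III. Optimal Censored Shrinkage Estimators

Fix $\Lambda\in\{L,K\}$.

**Definition 1.** A *censored shrinkage estimator* is a data-dependent set $B$ together with a matrix $\hat R\succeq I$ in the span of the eigenprojections of $S_B$. It is *oracle consistent* if $L(\hat R,R_B^*)\to0$ in probability. It is *efficient* if
$$\Lambda(\hat R,R)\le\Lambda(R_C^*,R)+o_P(1).$$

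Efficiency says that neither the outliers nor the censoring cost anything in the limit.

**Theorem 1.** *Assume [Asy], [Con] and [Out($\alpha$)].*

*(a) There is a randomized censored shrinkage estimator, computed from $x_1,\dots,x_n$ and $x$, that is oracle consistent and efficient under both hypotheses. It does not use $\alpha,\gamma,M,\kappa$ or $c$.*

*(b) Given $\alpha$, one can compute from the training data alone a list of at most $\lfloor1/\alpha\rfloor$ censored shrinkage estimators, one of which is oracle consistent and efficient. Its position in the list may be random. For $\alpha>1/2$ the list is a single estimator.*

### A. Construction

Put $t=(\log n)^{-1/3}$ and $m=\lceil tn\rceil$. For part (a), let $\alpha_0=t^{1/3}$. For part (b), let $\alpha_0$ be a constant strictly between $1/(\lfloor1/\alpha\rfloor+1)$ and $\alpha$.

Up to a term not involving $F$, the loss is
$$\Lambda(F,R)=g(F)+p^{-1}\operatorname{tr}(RA_F),$$
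where $(g(F),A_F)$ is $(p^{-1}\operatorname{tr}F^2,\,-2F)$ for $L$ and $(-2p^{-1}\operatorname{tr}F^{-1},\,F^{-2})$ for $K$.

1. **Hold out.** Draw a uniformly random set $H$ of $m$ training indices.
2. **Form candidates.** Let $\mathfrak P$ consist of the eigenprojection partitions of $S_B$ for all $B\subset H^c$. Let $\mathcal F$ consist of all $\sum f_iP_i$ with $(P_i)\in\mathfrak P$ and $f_i\in\{1,1+t,1+2t,\dots\}\cap[1,t^{-1/4}]$. Store each candidate with its set $B$. For $k\in H$, put $q_k(F)=x_k'A_Fx_k/p$.
3. **Group.** Call $V\subset H$ *coherent* if $|V|\ge\alpha_0m$ and, for every $F\in\mathcal F$, there is a number $\ell_V(F)$ such that $|q_k(F)-\ell_V(F)|\le t$ for all but at most $tm$ indices $k\in V$. Choose a maximal family $V_1,\dots,V_r$ of coherent sets whose pairwise intersections have at most $2tm$ elements.
4. **List.** Let $F_j$ minimize $g(F)+\ell_{V_j}(F)$ over $\mathcal F$. If there is no coherent set, output $I$.
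5. **Select** (part (a) only). Draw independent $\omega_j$ uniformly from $[0,t]$. Output $\hat R=F_{\hat\jmath}$, where $\hat\jmath$ minimizes $g(F_j)+x'A_{F_j}x/p+\omega_j$.

Remaining choices are made by any fixed rule.

### B. Analysis

**Lemma 1.** *Let $\mathfrak P$ be any nonempty family of at most $2^n$ partitions determined by the snapshots outside $H$. For large $n$, the list has $O(t^{-1/3})$ entries, and at most $\lfloor1/\alpha\rfloor$ in case (b). W.h.p. some entry satisfies*
$$\Lambda(F_j,R)\le\min_{\mathcal P\in\mathfrak P}\Lambda(R^*[\mathcal P],R)+O(t).\tag{2}$$
*In case (a) there is an entry $F^\circ$, independent of $(s,x_0)$, such that w.h.p. $\hat R=F^\circ$ and $F^\circ$ satisfies (2).*

*Proof.* See Appendix A.

Sample eigenvectors can change completely when $m$ snapshots are removed. The next two lemmas show that the oracle does not. Let $\mathcal G_b$ be the set of $b$-Lipschitz functions $[0,\infty)\to[1,M]$ that are constant on $[b,\infty)$.

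**Lemma 2.** *For nonrandom sets $B\subset C$ with $|B|\ge\alpha n/2$,*
$$\lim_{b\to\infty}\limsup_{n\to\infty}\ \sup_B\ \mathbb E\inf_{f\in\mathcal G_b}L(f(S_B),R_B^*)=0 .$$

*Proof.* See Appendix B.

**Lemma 3.** *$L(R^*_{C\setminus H},R_C^*)\to0$ in probability.*

*Proof.* See Appendix C.

*Proof of Theorem 1.* Let $F$ be the entry satisfying (2), and let $B$ be its set. Using the partition of $S_B$ in (2), together with (1) and $f_i\le t^{-1/4}$, gives $L(F,R_B^*)=O(t^{1/2})$. Using the partition of $S_{C\setminus H}$ gives $\Lambda(F,R)\le\Lambda(R^*_{C\setminus H},R)+O(t)$. On matrices between $I$ and $MI$, the map $\Lambda(\cdot,R)$ is Lipschitz for the norm $p^{-1/2}\|\cdot\|_F$. Lemma 3 therefore gives efficiency. ∎

*Remark 1.* If there are no outliers, let $\mathfrak P$ contain only the partition of $S_{H^c}$. By (1), (2) and Lemma 3, the output approaches the oracle of the full sample. So does its projection onto the span of the full-sample eigenprojections. This recovers the oracle consistency of [1, Theorem 1] without spikes, with four moments, and including $\gamma=1$. If $M$ is known, stopping the grid at $M$ also gives the norm bound required in [1].

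Our counterpart of [1, Theorem 2] is the following.

**Theorem 2.** *For $\Lambda=K$, the estimator of Theorem 1(a) satisfies*
$$\eta(s,\hat R,R)\ge\eta(s,R_C^*,R)-o_P(1).$$

*Proof.* See Appendix D.

## IV. Performance Analysis

Let $\mathcal D$ be the $\sigma$-field generated by $s$, the training data, $H$ and the $\omega_j$. Let $p_{\rm fa}(\tau)$ and $p_{\rm d}(\tau)$ equal $\Pr[T>\tau\mid\mathcal D]$ under $\mathcal H_0$ and $\mathcal H_1$, respectively. Let $p^*_{\rm fa}$ and $p_{\rm d}^*$ be the same quantities for the filter built on $R_C^*$. For $Z\sim\mathcal{CN}(0,1)$, put $Q(\tau,\beta)=\Pr[|Z+\sqrt\beta|^2>\tau]$.

Although $\hat R$ depends on the cell under test, the usual threshold remains valid.

**Theorem 3.** *Let $\Lambda=K$ and fix $\tau>0$. For the estimator of Theorem 1(a), both $p_{\rm fa}(\tau)$ and $p_{\rm fa}^*(\tau)$ converge in probability to $e^{-\tau}$, and*
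$$p_{\rm d}(\tau)=Q\big(\tau,|a|^2p^{-1}\operatorname{tr}\hat R^{-1}\big)+o_P(1)\ \ge\ p_{\rm d}^*(\tau)-o_P(1).$$

*Proof.* See Appendix D.

For $\alpha>1/2$, the same proofs give Theorems 2 and 3 for the estimator of Theorem 1(b).

## V. Computation and Lower Bounds

### A. Heterogeneous Clutter

Steps 2 and 3 are exhaustive searches. For heterogeneous clutter they can be replaced as follows. For distinct $i,j\in H^c$, put
$$k_{ij}=\frac1{np^2}\sum_{l\in H^c\setminus\{i,j\}}|x_i'x_l|^2|x_j'x_l|^2,$$
and define
$$B_i=\{j\in H^c:\ |k_{il}-k_{jl}|\le t\ \text{ for all } l\in H^c\setminus\{i,j\}\}.$$
This adapts the neighborhood comparison used for graphs in [18].

In Step 2, let $B$ range only over initial segments of the sets $B_i$. Use the partition given by the spectral projections of $S_B$ for the first $\lceil t^{-2}\rceil$ intervals $[0,t),[t,2t),\dots$ and the remaining half-line. In Step 3, consider only those sets
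$$V^{(k)}=\{l\in H:\ |q_l(F)-q_k(F)|\le t\ \text{ for all }F\in\mathcal F\},\qquad k\in H,$$
that have at least $\alpha_0m$ elements, and take $\ell_{V^{(k)}}=q_k$.

**Theorem 4.** *Suppose also that the training snapshots are independent, with $x_k\sim\mathcal{CN}(0,R_k)$ and $\|R_k\|\le M$. The $R_k$, $k\notin C$, are otherwise arbitrary. The modified procedure uses polynomially many arithmetic operations and eigendecompositions. Theorems 1–3 hold for it, with oracle consistency referring to the oracle of the selected interval partition. Efficiency still refers to $R_C^*$.*

*Proof.* See Appendix E.

### B. Lower Bounds

**Theorem 5.** *Let $M>1$, and consider possibly randomized procedures that use only the training data.*

*(a) No list with fewer than $\lfloor1/\alpha\rfloor$ entries contains an efficient estimator for all models satisfying our assumptions.*

*(b) Let $1/2<\alpha<1$, and allow the outliers to depend on the homogeneous snapshots. There is $c_0=c_0(\gamma,M)>0$ such that, for every estimator, some sequence of models with Gaussian disturbance satisfies*
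$$\liminf_n\ \mathbb E\big[L(\hat R,R)-L(R_C^*,R)\big]\ge c_0(1-\alpha).$$
*In particular, no estimator is efficient for $L$ in this larger class.*

*Proof.* See Appendix F.

The outliers in (b) are generated without knowledge of $R$. A gap between oblivious and adaptive contamination was found for mean testing in [19].

## VI. Conclusion

At low sample support, any positive fraction of homogeneous training data is enough to match the oracle that removes all outliers. The results are asymptotic, and we claim neither an optimal rate nor good behavior at small $n$. Three problems remain open here: polynomial time for arbitrary outliers, unbounded condition numbers, and outliers that depend on the steering vector.

## Appendix A. Proof of Lemma 1

*List size.* If the family contains $r$ sets, inclusion–exclusion gives
$$r\alpha_0-r(r-1)t\le1.$$
For large $n$ this fails at $r=\lceil2/\alpha_0\rceil$, since then $r^2t\to0$. In case (b) it also fails at $r=\lfloor1/\alpha\rfloor+1$.

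*A good entry.* Let $V_0=C\cap H$. Since $|V_0|/m=|C|/n+O_P(m^{-1/2})$, we have $|V_0|\ge\alpha_0m$ w.h.p.

Condition on $H$ and on all snapshots outside $V_0$. This fixes $\mathcal F$ and leaves the $x_k$, $k\in V_0$, independent copies of $x_0$. Put $q(F)=\operatorname{tr}(RA_F)/p$. Since $\|A_F\|\le2t^{-1/4}$, [Con] gives
$$\Pr[|q_k(F)-q(F)|>t]\le\pi_n:=2\kappa t^{-5/4}p^{-c}.$$
The probability that some $F$ has more than $tm$ such failures in $V_0$ is at most $|\mathcal F|\,2^m\pi_n^{tm}$. This tends to zero, because
$$\log|\mathcal F|=O(n\log\log n),\qquad tm\log\pi_n\le-(c+o(1))\,n(\log n)^{1/3}.$$
Hence $V_0$ is coherent w.h.p., with $q$ as a valid center.

By maximality, $|V_0\cap V_j|>2tm$ for some $j$. This includes the case $V_j=V_0$, since $\alpha_0>2t$. For each $F$, some index in the intersection is exceptional for neither set, so $|\ell_{V_j}(F)-q(F)|\le2t$. Consequently
$$\Lambda(F_j,R)\le\min_{F\in\mathcal F}\Lambda(F,R)+4t.$$
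For large $n$, rounding the eigenvalues of any $R^*[\mathcal P]$ down to the grid gives a member of $\mathcal F$. By (1), this increases the loss by at most $t^2$. This proves (2).

*Selection.* Let $F^\circ$ be the entry minimizing $\Lambda(F_j,R)+\omega_j$. It is independent of $(s,x_0)$, and its loss is within $t$ of the best entry.

By [Con] and $\|x_0\|=O_P(\sqrt p)$, under either hypothesis,
$$\max_j|x'A_{F_j}x/p-q(F_j)|=O_P(t^{-7/12}n^{-c}).$$
The probability that two of the numbers $\Lambda(F_j,R)+\omega_j$ are within $n^{-c/2}$ of each other is $O(t^{-5/3}n^{-c/2})$. Thus Step 5 selects $F^\circ$ w.h.p. ∎

## Appendix B. Proof of Lemma 2

Controlling eigenvector overlaps by traces with two resolvents is a known device [17], [6]. We need only an averaged bound, which requires no spectral regularity.

Take any sequence of admissible sets $B$, and put $N=|B|$ and $\gamma_N=p/N$. Rescaling $S_B$ does not change its oracle $R^*$. We therefore work with $S=\sum_{k\in B}y_ky_k'$, where $y_k=x_k/\sqrt N$, and denote its eigenpairs by $(\lambda_i,e_i)$.

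For $z=u+iv$ with $v>0$, let $G=(S-z)^{-1}$ and
$$\langle Y,Z\rangle=N^{-1}\operatorname{tr}(YG'ZG).$$
This form is real on Hermitian matrices, and symmetric when one argument commutes with $S$. Define
$$w(z)=\min_{r\in\mathbb R}\langle R-rI,R-rI\rangle=\langle R,R\rangle-\frac{\langle R,I\rangle^2}{\langle I,I\rangle}.$$

**Step 1: leave-one-out identities.** Fix $z$, and write $\approx$ when a difference tends to zero in $L^1$. Let $S_k=S-y_ky_k'$ and $G_k=(S_k-z)^{-1}$, and put
$$\beta_k=(1+y_k'G_ky_k)^{-1},\qquad \beta=(1+N^{-1}\operatorname{tr}RG)^{-1}.$$
Both have modulus at most $|z|/v$, because $\operatorname{Im}\frac z{\lambda-z}\ge0$ for $\lambda\ge0$.

Suppose $Y_k$ is independent of $y_k$, the matrices $Y_k$ and $Y$ have bounded norm, and $Y_k-Y$ has bounded rank. Then [Con] gives $y_k'Y_ky_k\approx N^{-1}\operatorname{tr}RY$. In particular $\beta_k\approx\beta$. Since $Gy_k=\beta_kG_ky_k$, for $Y\in\{I,R\}$ we get
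$$\langle S,Y\rangle=N^{-1}\sum_k|\beta_k|^2y_k'G_k'YG_ky_k\approx|\beta|^2\langle R,Y\rangle.\tag{3}$$
Next, $G'SG=(zG-\bar zG')/(z-\bar z)$ is bounded and differs from $G_k'S_kG_k$ by rank at most two. Therefore
$$
\begin{aligned}
\langle S,S\rangle&=N^{-1}\sum_k\big(|\beta_k|^2y_k'G_k'S_kG_ky_k+|1-\beta_k|^2\big)\\
&\approx|\beta|^2\langle R,S\rangle+|1-\beta|^2\approx|\beta|^4\langle R,R\rangle+|1-\beta|^2 .
\end{aligned}
$$
Combining this with (3),
$$\big\langle|\beta|^2R-uI,\,|\beta|^2R-uI\big\rangle\approx\langle S-uI,S-uI\rangle-|1-\beta|^2\le\gamma_N.\tag{4}$$

**Step 2: a bound on $w$.** Let $u>0$. If $\langle I,I\rangle\le4\gamma_N/u^2$, then $w\le M^2\langle I,I\rangle\le4M^2\gamma_N/u^2$. Otherwise, Cauchy–Schwarz gives
$$|\langle S-uI,I\rangle|\le(\gamma_N\langle I,I\rangle)^{1/2}\le u\langle I,I\rangle/2.$$
Hence $\langle S,I\rangle\ge u\langle I,I\rangle/2$. Since $\langle R,I\rangle\le M\langle I,I\rangle$, (3) yields $|\beta|^2\ge u/(2M)-o_P(1)$. Then (4) gives $w\le4M^2\gamma_N/u^2+o_P(1)$.

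In both cases $|w|$ is bounded for fixed $v$. Dominated convergence therefore gives, for fixed $0<\epsilon<b$,
$$\limsup_n\mathbb E\int_\epsilon^bw(u+iv)\,du=O(1/\epsilon),\tag{5}$$
with an implied constant independent of $v$ and $b$.

**Step 3: few extreme eigenvalues.** At $z=-\epsilon$ we have $\beta_k,\beta\in(0,1]$, and again $\beta_k\approx\beta$. Put $\psi=N^{-1}\sum_i\epsilon/(\lambda_i+\epsilon)$. Then
$$\gamma_N-\psi=N^{-1}\operatorname{tr}SG=N^{-1}\sum_k(1-\beta_k)\approx1-\beta.$$
Since $R\succeq I$, we have $\beta\le\epsilon/\psi$. Thus $\psi_+=\psi-(\gamma_N-1)_+$ satisfies $\psi_+\le\epsilon/\psi+o_P(1)$. As $\psi_+\le\psi$, this forces $\psi_+\le\sqrt\epsilon+o_P(1)$.

The matrix $S$ has at least $(p-N)_+$ zero eigenvalues, and $\mathbb E\operatorname{tr}S=O(N)$. It follows that
$$\#\{i:0<\lambda_i\le\epsilon\}\le2N\sqrt\epsilon+o_P(N),\qquad \mathbb E\,\#\{i:\lambda_i>b\}=O(N/b).\tag{6}$$

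**Step 4: the approximating function.** With $v$ fixed, define
$$D(u)=\frac{\langle R,I\rangle}{\langle I,I\rangle}\in[1,M],\qquad f(\lambda)=\frac v\pi\int_{\mathbb R}\frac{D(u)\,du}{|\lambda-z|^2}.$$
The function $f$ takes values in $[1,M]$ and is $O(1/v)$-Lipschitz. Put $J=\frac v\pi\int\langle R,I\rangle^2/\langle I,I\rangle\,du$. Then
$$\operatorname{tr}R^*f(S)=\operatorname{tr}Rf(S)=NJ,$$
and Jensen's inequality gives $\operatorname{tr}f(S)^2\le NJ$. So $\|R^*-f(S)\|_F^2\le\|R^*\|_F^2-NJ$.

Let $P_0$ project onto the null space of $S$. Let $d_0^*$ be the oracle value there, with $d_0^*=1$ if $P_0=0$, and put $\Delta=R-d_0^*I$. A residue calculation gives
$$\frac{Nv}\pi\int\langle R,R\rangle\,du=\sum_{i,j}\frac{4v^2|e_i'Re_j|^2}{(\lambda_i-\lambda_j)^2+4v^2}\ge\|R^*\|_F^2+\|P_0\Delta P_0\|_F^2,$$
where we kept only the terms with $\lambda_i=\lambda_j$. Since $\frac v\pi\int|z|^{-2}du=1$,
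$$\frac1N\|R^*-f(S)\|_F^2\le\frac v\pi\int\Big(w(z)-\frac{\|P_0\Delta P_0\|_F^2}{N|z|^2}\Big)du.\tag{7}$$

On $[\epsilon,b]$, bound the integrand by $w$ and use (5). Elsewhere, use $w\le\langle\Delta,\Delta\rangle$ and write $G=G_+-P_0/z$. The term containing $P_0$ twice cancels, so the integrand is at most $2M^2\|G_+\|_F\|G\|_F/N$.

We have $\frac v\pi\int\|G\|_F^2\,du=p$. The tail of the Cauchy density also gives
$$\frac v\pi\int_{[\epsilon,b]^c}\|G_+\|_F^2\,du\le\#\{0<\lambda_i\le2\epsilon\}+\#\{\lambda_i>b/2\}+O(pv/\epsilon).$$
By Cauchy–Schwarz and (6), the limit superior of the expectation of (7) is
$$O\Big(v/\epsilon+\big(\sqrt\epsilon+1/b+v/\epsilon\big)^{1/2}\Big).$$
Take $\epsilon=1/b$ and $v=1/b^2$, so that this tends to zero as $b\to\infty$. Replacing $f(\lambda)$ by $f(\min(\lambda,b))$ costs $O(1/b)$ by (6). After rescaling back to $S_B$, the function lies in $\mathcal G_{O(b^2)}$. ∎

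## Appendix C. Proof of Lemma 3

Condition on $H$ and put $C_0=C\setminus H$. For Hermitian $Y,Z$ and Lipschitz $h$, expansion in the two eigenbases gives
$$\|h(Y)-h(Z)\|_F\le\operatorname{Lip}(h)\|Y-Z\|_F.$$
Each $f\in\mathcal G_b$ is a $b(1+b)^2$-Lipschitz function of $1/(1+\lambda)$. The matrix $(S_C+I)^{-1}-(S_{C_0}+I)^{-1}$ has norm at most $1$ and rank at most $m$. Hence
$$\|f(S_C)-f(S_{C_0})\|_F\le b(1+b)^2\sqrt m=o(\sqrt p).$$
By Lemma 2, $R_C^*$ is therefore within $o_P(\sqrt p)$ of the span of the eigenprojections of $S_{C_0}$. The same holds with $C$ and $C_0$ exchanged.

The residual $R-R_B^*$ is orthogonal to the span for $S_B$ and has Frobenius norm $O(\sqrt p)$. Thus
$$\|R_C^*-R_{C_0}^*\|_F^2=\operatorname{tr}\big[R_C^*(R-R_{C_0}^*)\big]+\operatorname{tr}\big[R_{C_0}^*(R-R_C^*)\big]=o_P(p).\qquad∎$$

## Appendix D. Proofs of Theorems 2 and 3

By Lemma 1 we may replace $\hat R$ by $F^\circ$. Put $W=(F^\circ)^{-1}\preceq I$ and $\nu^2=p^{-1}\operatorname{tr}W$. Let $R^*$ be the oracle of the partition of $F^\circ$, so that $L(F^\circ,R^*)\to0$ in probability. Since $\operatorname{tr}W^2R=\operatorname{tr}W^2R^*$ and $R^*\preceq MI$,
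$$p^{-1}\operatorname{tr}W^2R=\nu^2+o_P(1),\qquad \nu^2\ge1/M-o_P(1).\tag{8}$$

For fixed Hermitian $A$, the variable $s'As$ has mean $p^{-1}\operatorname{tr}A$ and variance at most $\|A\|^2/p$. As $W$ is independent of $s$, (8) gives
$$\eta(s,F^\circ,R)=\frac{\nu^2}{p^{-1}\operatorname{tr}R^{-1}}+o_P(1),\qquad K(F^\circ,R)=p^{-1}\operatorname{tr}R^{-1}-\nu^2+o_P(1).$$
The same relations hold for $R_C^*$, with $\nu_*^2=p^{-1}\operatorname{tr}(R_C^*)^{-1}$. Efficiency therefore says $\nu^2\ge\nu_*^2-o_P(1)$. This proves Theorem 2.

For Theorem 3 we use the two-copy argument of [20]. Let $\tilde x_0$ be an independent copy of $x_0$, and put $y=Wx_0/\nu$ and $\tilde y=W\tilde x_0/\nu$. By [Con] and (8), $\|y\|^2/p$ and $\|\tilde y\|^2/p$ tend to $1$ in probability. Applying [Con] conditionally with $A=W^2\tilde x_0\tilde x_0'W^2$ gives $|y'\tilde y|^2=O_P(p^{2-c})$.

Write $s=\zeta/\|\zeta\|$ with $\zeta\sim\mathcal{CN}(0,I)$. Given $y$ and $\tilde y$, the pair $(\zeta'y,\zeta'\tilde y)/\sqrt p$ is Gaussian with covariance tending to the identity. So $(s'y,s'\tilde y)$ converges in law to two independent copies of $Z$.

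For bounded continuous real $h$, the variable $\mathbb E[h(s'y)\mid\mathcal D]$ consequently has mean tending to $\mathbb Eh(Z)$. Its second moment is $\mathbb E\,h(s'y)h(s'\tilde y)$, which tends to $(\mathbb Eh(Z))^2$. Thus the conditional law of $s'y$ converges weakly in probability to that of $Z$.

Finally, $s'Ws=\nu^2+o_P(1)$, so
$$T=|a\nu+s'y|^2+o_P(1),$$
with $a=0$ under $\mathcal H_0$. Since $\nu\le1$ and $Z$ has a density,
$$\Pr[T>\tau\mid\mathcal D]=Q(\tau,|a|^2\nu^2)+o_P(1).$$
The same argument applies to $R_C^*$. We conclude because $Q(\tau,0)=e^{-\tau}$ and $Q(\tau,\cdot)$ is continuous and increasing. ∎

## Appendix E. Proof of Theorem 4

We use two standard inequalities for a standard complex Gaussian vector $\zeta$ [21]. For an absolute constant $c_1>0$,
$$\Pr[|\zeta'A\zeta-\operatorname{tr}A|>u]\le4e^{-c_1\min(u^2/\|A\|_F^2,\ u/\|A\|)},$$
and for real $1$-Lipschitz $\phi$,
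$$\Pr[|\phi(\zeta)-\mathbb E\phi(\zeta)|>u]\le2e^{-c_1u^2}.$$

**Step 1: validation.** There are at most $n^2$ partitions, each with $O(t^{-2})$ parts. Hence $|\mathcal F|\le n^{2+o(1)}$, and the running time is polynomial.

By the first inequality, w.h.p. $|q_k(F)-q(F)|\le t/2$ for all $k\in C\cap H$ and all $F$. For any such $k$, the set $V^{(k)}$ contains $C\cap H$. By maximality it meets some $V_j$, so $|\ell_{V_j}-q|\le3t$ on $\mathcal F$. The rest of Appendix A is unchanged, and Lemma 1 holds.

Condition on $H$, and put $C_0=C\setminus H$ and $N=|C_0|$. By Lemma 3, it remains to find a partition in $\mathfrak P$ whose oracle has loss at most $\Lambda(R_{C_0}^*,R)+o_P(1)$.

**Step 2: the retained snapshots are homogeneous on average.** Give the Hermitian matrices the inner product $(Y,Z)=\operatorname{tr}YZ$. Put
$$\rho_j=R_j/\sqrt p,\qquad \rho=R/\sqrt p,\qquad \Delta_j=\rho_j-\rho,\qquad \Gamma=n^{-1}\sum_{l\in H^c}\rho_l\otimes\rho_l.$$

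Given $x_i$ and $x_j$, the variables $p^{-2}|x_i'x_l|^2|x_j'x_l|^2$ are independent over $l\notin\{i,j\}$, with means
$$p^{-2}\big(x_i'R_lx_i\cdot x_j'R_lx_j+|x_i'R_lx_j|^2\big).$$
By the first inequality, w.h.p. these means all equal $(\rho_i,\rho_l)(\rho_j,\rho_l)+O(n^{-1/3})$, and all $\|x_i\|^2\le2Mp$. The variables then have bounded conditional moments of every order. Markov's inequality with a high even moment and a union bound give, w.h.p.,
$$\max_{i\ne j}|k_{ij}-(\rho_i,\Gamma\rho_j)|=O(n^{-1/3}).$$

Fix $i\in C_0$ and define the nonrandom set
$$B^+=\{j\in H^c:\ |(\Delta_j,\Gamma\rho_l)|\le2t\ \text{ for all }l\in H^c\setminus\{j\}\}.$$
W.h.p. $C_0\subset B_i\subset B^+$. In the second inclusion, the excluded index $l=i$ is replaced by another element of $C_0$. For distinct $j,l\in B^+$ we have $|(\Delta_j,\Gamma\Delta_l)|\le4t$.

Let $\Gamma_+=n^{-1}\sum_{j\in B^+}\Delta_j\otimes\Delta_j$. Then
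$$\Gamma_+\preceq2\Gamma+2\rho\otimes\rho\preceq(2+2n/N)\Gamma.$$
Let $\theta$ be the top eigenvalue of $\Gamma_+$, with unit eigenvector $E$. Write $\theta E=\Gamma_+E=\sum_jc_j\Delta_j$, where $|c_j|\le M/n$. Then
$$\theta^3=(\theta E,\Gamma_+\theta E)\le(2+2n/N)\sum_{j,l}c_jc_l(\Delta_j,\Gamma\Delta_l)=O(t+1/n).$$
So $\theta\to0$, and every Hermitian $Z$ satisfies
$$n^{-1}\sum_{j\in B^+}\big(p^{-1}\operatorname{tr}(R_j-R)Z\big)^2\le\theta\|Z\|^2.\tag{9}$$

**Step 3: comparison with a homogeneous sample.** We claim that, for $Y\in\{I,R\}$ and continuous $h$ on $[0,\infty]$,
$$\max_{B\subset B^+,\ |B|=N}p^{-1}\big|\operatorname{tr}Yh(S_B)-\operatorname{tr}Yh(S_{C_0})\big|\to0\quad\text{in probability}.\tag{10}$$
Constants and the functions $h(\lambda)=1/(\lambda+\sigma)$, $\sigma>0$, span a dense subspace. It therefore suffices to treat such an $h$.

Write $S_B=UU'$ and $G=(S_B+\sigma I)^{-1}$. The gradient of $p^{-1}\operatorname{tr}YG$ in $U$ is $-2p^{-1}GYGU$, which has Frobenius norm $O(p^{-1/2})$. The statistic is thus $O(1/n)$-Lipschitz in the underlying standard Gaussians. A fixed deviation from its mean has probability $e^{-\Omega(n^2)}$, which allows a union bound over all $B$. It remains to compare means.

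Replace the $x_k$, $k\in B$, one at a time by independent $\mathcal{CN}(0,R)$ vectors. Let $G_k$ be the resolvent at the $k$th replacement, with that snapshot omitted. Inserting a vector $y$ changes the statistic by
$$-\frac1p\cdot\frac{y'G_kYG_ky/n}{1+y'G_ky/n}.$$
Both quadratic forms are nonnegative and lie within $O(n^{-1/2})$ in $L^1$ of their conditional means. So the $k$th replacement changes the expectation by
$$O(p^{-1})\,\mathbb E\Big[p^{-1}|\operatorname{tr}(R_k-R)G_kYG_k|+p^{-1}|\operatorname{tr}(R_k-R)G_k|+n^{-1/2}\Big].$$

Fix $\delta\in(0,1)$ and split the replacements into $O(1/\delta)$ consecutive blocks of length at most $\delta n$. Within a block, $G_k$ differs from the first resolvent of the block by rank $O(\delta n)$. Substituting that first resolvent changes each normalized trace by $O(\delta)$. By (9) and Cauchy–Schwarz, the resulting traces sum over a block to $O(n\sqrt{\delta\theta})$.

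The total change is $O(\delta+\sqrt{\theta/\delta}+n^{-1/2})$, uniformly in $B$. The fully replaced matrix has the law of $S_{C_0}$. Letting $n\to\infty$ and then $\delta\to0$ proves (10).

**Step 4: conclusion.** Let $B$ consist of the first $N$ elements of $B_i$. Up to a constant, $\Lambda(f(S_B),R)$ is a linear combination of the statistics in (10) with $h\in\{f,f^2,f^{-1},f^{-2}\}$. The class $\mathcal G_b$ is compact in the uniform norm, so
$$\sup_{f\in\mathcal G_b}|\Lambda(f(S_B),R)-\Lambda(f(S_{C_0}),R)|\to0$$
in probability. For large $n$, each $f(S_B)$ is within $bt$ in spectral norm of the span of the interval partition $\mathcal P$ of $S_B$. By (1),
$$\Lambda(R^*[\mathcal P],R)\le\inf_{f\in\mathcal G_b}\Lambda(f(S_{C_0}),R)+o_P(1).$$
Letting $b\to\infty$ in Lemma 2 gives the bound required in Step 1. Theorem 1 follows as in Section III. Appendix D used only Lemma 1, efficiency, and closeness to the oracle of the selected partition, so it also applies. ∎

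## Appendix F. Proof of Theorem 5

**Part (a).** Let $J=\lfloor1/\alpha\rfloor$ and choose distinct $r_1,\dots,r_J\in[1,M]$. Draw $J$ independent groups of at least $\lfloor n/J\rfloor$ snapshots, the $j$th from $\mathcal{CN}(0,r_jI)$. For every $j$, this is a valid model with $R=r_jI$ and oracle loss zero. W.h.p. the list must therefore contain, for every $j$, an entry whose loss relative to $r_jI$ tends to zero. By the triangle inequality, applied to inverses in the case of $K$, these entries are distinct.

**Part (b).** Let $R_0$ have $\lfloor p/2\rfloor$ eigenvalues equal to $M$ and the others equal to $1$. Let $R$ be a Haar-random unitary conjugate of $R_0$. Choose $C$ uniformly among sets of size $N=\lceil\alpha n\rceil$, and draw $X_C=(x_k)_{k\in C}$ independently from $\mathcal{CN}(0,R)$.

To generate the outliers, draw $\tilde R$ from the posterior law of $R$ given $X_C$, and then draw the remaining snapshots independently from $\mathcal{CN}(0,\tilde R)$. The complete data $X$ then consist of $n$ conditionally independent $\mathcal{CN}(0,\tilde R)$ snapshots, and $(\tilde R,X)$ is independent of $C$.

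Let $F_C=\mathbb E[R\mid X_C,C]$, which also equals $\mathbb E[R\mid X,C]$. It depends on the data only through $S_C$. By unitary invariance, it commutes with every unitary that commutes with $S_C$. It therefore lies in the span of the eigenprojections of $S_C$, and $L(F_C,R)\ge L(R_C^*,R)$.

Let $D$ be an independent copy of $C$, and let $F_D$ be the same function applied to $X_D$. Given $X$, the matrices $F_C$ and $F_D$ are independent and identically distributed. Orthogonality of conditional expectation gives
$$\mathbb E[L(\hat R,R)-L(R_C^*,R)]\ge\mathbb EL(\hat R,F_C)\ge\tfrac12\mathbb EL(F_C,F_D).\tag{11}$$

Put $\mathcal E=\mathbb E\|R-F_C\|_F^2=\operatorname{tr}R_0^2-\mathbb E\operatorname{tr}F_C^2$. Condition on $C$ and $D$, let $k=|C\setminus D|$, and define
$$Y=\sum_{j\in C\setminus D}x_jx_j'-\sum_{j\in D\setminus C}x_jx_j'.$$
Since $F_C$ is also the posterior mean of $\tilde R$ given $X_C$, the expectation of $x_j'F_Cx_j$ is $\operatorname{tr}R_0^2$ for $j\in C$ and $\mathbb E\operatorname{tr}F_C^2$ for $j\notin C$. Hence
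$$\mathbb E\operatorname{tr}(F_C-F_D)Y=2k\mathcal E,\qquad \mathbb E\|Y\|_F^2=2k(\operatorname{tr}R_0)^2.$$
Cauchy–Schwarz gives $\mathbb E\|F_C-F_D\|_F^2\ge2k\mathcal E^2/(Mp)^2$. The mean of $k$ is $N(n-N)/n$, so the right side of (11) is at least
$$(1+o(1))\,\frac{\alpha(1-\alpha)}{\gamma M^2}\Big(\frac{\mathcal E}p\Big)^2.\tag{12}$$

It remains to bound $\mathcal E$ from below. Since $F_C$ commutes with $S_C\succeq0$,
$$\|RS_C-S_CR\|_F\le\|S_C\|\,\|R-F_C\|_F.$$
Computing in an eigenbasis of $R$,
$$\mathbb E\|RS_C-S_CR\|_F^2=\frac{2N}{n^2}\lfloor p/2\rfloor\lceil p/2\rceil M(M-1)^2 .$$
Let $b=M(2+\sqrt\gamma)^2$. A $p\times n$ standard complex Gaussian matrix has mean norm at most $(1+o(1))(\sqrt p+\sqrt n)$. Gaussian concentration therefore gives $\mathbb E[\|S_C\|^2;\ \|S_C\|>b]\to0$. Also $\|R-F_C\|_F^2\le pM^2$. It follows that
$$\liminf\mathcal E/p\ge\frac{\gamma M(M-1)^2}{4b^2}>0.$$

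Together with (12), this proves the stated bound on average over $(R,C)$, and hence for some choice of $(R,C)$ at each $n$.

Finally, projecting $\hat R$ onto the convex set $\{I\preceq F\preceq MI\}$ cannot increase $L$ and makes the loss bounded. Efficiency would then force the expected excess loss to have limit superior at most zero, contradicting the bound. ∎
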